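# The largest gap between the activated and asymptotic zero-error capacities of quantum channels with no-signalling assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the no-signalling-assisted zero-error capacity of a finite-dimensional quantum channel can exceed its one-shot activated capacity. Duan and Wang proved that the two coincide for classical-quantum channels. First, we construct channels for which the gap is unbounded, and we prove a matching converse. Among channels with one-shot activated capacity at most $M$ bits, the supremum of the asymptotic capacity is
$$M+\log M+\log\frac{4\ln 2}{\pi}+O(1/M)\qquad (M\to\infty).$$
Second, we show that the largest gap among channels with input and output dimensions at most $d$ is $\log\log d+O(1)$. No fixed block length comes within a bounded distance of the capacity for all channels. Third, we show that the capacity can be arbitrarily large while the semidefinite packing number is arbitrarily close to one. For each input dimension, we determine to within two bits how far the capacity can exceed the logarithm of this number.

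## 1 Introduction

The zero-error capacity of a channel, introduced by Shannon [1], is the best rate of communication when no mistake is allowed. It is defined by a limit over many channel uses, so it is natural to ask how much of it a single use reveals. For classical channels assisted by no-signalling (NS) correlations, Cubitt, Leung, Matthews and Winter [2] showed that one linear program, the fractional packing number, governs both the one-shot and the asymptotic problem.

Duan and Winter [3] developed the corresponding theory for quantum channels. They expressed the one-shot capacity as a semidefinite program (SDP). For classical-quantum (cq) channels they proved that the asymptotic capacity $C_{0,\rm NS}$ is the logarithm of the semidefinite packing number $\mathsf A$. Duan and Wang [4] then introduced the one-shot *activated* capacity $\mathcal M^a_{0,\rm NS}$, in which a noiseless channel is borrowed and its capacity is subtracted afterwards. For cq channels they obtained
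$$\mathcal M^a_{0,\rm NS}=C_{0,\rm NS}=\log\mathsf A. \tag{1}$$
They also found numerically a qutrit channel that violates the second equality, with $2^{\mathcal M^a_{0,\rm NS}}\approx1.1767$ and $\mathsf A\le1.1751$.

Wang, Fang and Tomamichel [5] later identified the activated capacity with the Matthews–Wehner converse, which at zero error is the Petz–Rényi channel information of order zero. Cheng and Berta [6] proved that this information can be strictly superadditive at every order in $(0,1)$. Li and Li [7] gave a multiplicative SDP upper bound on $2^{C_{0,\rm NS}}$, which can be too large by a factor $(1+\sqrt d)/2$ on cq channels of output dimension $d$. These results do not decide whether $C_{0,\rm NS}-\mathcal M^a_{0,\rm NS}$ is bounded by a universal constant. Tensor powers of a small example need not enlarge the gap, since the gap per copy tends to zero.

In this paper we determine how far $C_{0,\rm NS}$ can exceed each of the other two quantities in (1). In Section 3 we prove $C_{0,\rm NS}\le\mathcal M^a_{0,\rm NS}+\log(1+\mathcal M^a_{0,\rm NS})+O(1)$, with explicit constants. In Section 4 we turn a suitable completely positive map into a channel whose activated capacity has a prescribed form at every block length. In Section 5 we use this to prove our main result: the logarithmic term is necessary, and the constant term of our bound is asymptotically optimal. We then treat dimension, block length and the packing number.

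The source of the logarithm is a phenomenon known in operator theory. Kato [9] showed that a maximal accretive operator and its adjoint have comparable fractional powers of order below $1/2$. Lions [10] showed that this fails at order $1/2$ for the derivative on a half-line. See also McIntosh [11] and, for a related logarithmic matrix inequality, Kahan [12]. Our extremal matrices are discrete versions of Lions' example.

## 2 Zero-error communication with no-signalling assistance

All channels are finite-dimensional, $\log$ is the binary logarithm, and $\|\cdot\|$ is the operator norm. Scalars stand for multiples of the identity, and identity tensor factors are often omitted. For linear maps, $\Lambda\preceq\Lambda'$ means that $\Lambda'-\Lambda$ is completely positive.

A channel from $A$ to $B$ is specified by its Choi matrix, an operator $J_{AB}\ge0$ with $\operatorname{Tr}_BJ=1_A$. Its non-commutative bipartite graph $K$ is the span of its Kraus operators. This carries the same information as the support projection $P$ of $J$. All quantities below depend only on $K$, so we also call $K$ a channel. Put $Q=1-P$.

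We use the following results of [4]. The one-shot activated capacity is $\mathcal M^a_{0,\rm NS}(K)=\log\widehat\Upsilon(K)$, where
$$\widehat\Upsilon(K)=\max\{\operatorname{Tr}S_A:\ 0\le U_{AB}\le S_A\otimes1,\ \operatorname{Tr}_AU\le1_B,\ \operatorname{Tr}P(S\otimes1-U)=0\}. \tag{2}$$
By duality,
$$\widehat\Upsilon(K)=\inf\{\operatorname{Tr}T_B:\ T\ge0,\ V_{AB}\le1\otimes T,\ \operatorname{Tr}_BV\ge1_A,\ QVQ\le0\}. \tag{3}$$
Activation does not change the asymptotic capacity:
$$\Theta(K):=2^{C_{0,\rm NS}(K)}=\lim_{n\to\infty}\widehat\Upsilon(K^{\otimes n})^{1/n}=\sup_n\widehat\Upsilon(K^{\otimes n})^{1/n}. \tag{4}$$

Every feasible point of (2) satisfies $SP=UP$. Hence $\operatorname{Tr}S=\operatorname{Tr}UJ\le\|J\|\operatorname{Tr}U\le d_Ad_B$. Taking $S$ to be a state and $U=S\otimes1$ shows that
$$1\le\widehat\Upsilon(K)\le d_Ad_B. \tag{5}$$

For a real number $u\ge1$ we always write
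$$q=\sqrt{1-1/u},\qquad \kappa=\frac{1+q}{1-q}=\big(\sqrt u+\sqrt{u-1}\big)^2,\qquad f(u)=\frac\kappa\pi(\ln\kappa+\pi).$$
The function $f$ is increasing, and
$$4u-3\le\kappa\le4u,\qquad u\le\frac1{1-q}\le2u,\qquad \frac{f(u)}u\le4+\frac4\pi\ln(4u). \tag{6}$$

## 3 Limits of one-shot activated communication

### 3.1 A variational formula

We begin by rewriting (3) with a non-Hermitian variable. A variable of this kind, and the Cauchy–Schwarz step below, also appear in [7].

**Definition 1.** A *test pair* for $K$ consists of a state $\sigma$ on $B$ and an operator $G$ on $A\otimes B$ with $PG=G$. Its associated operators on $A$ are
$$Z=\operatorname{Tr}_B(G\sigma^{1/2}),\qquad F=\operatorname{Tr}_B(GG^\dagger).$$

**Lemma 2.** *Every test pair satisfies $ZZ^\dagger\le F$, and*
$$\frac1{\widehat\Upsilon(K)}=\max_{(\sigma,G)}\lambda_{\min}(Z+Z^\dagger-F).$$

**Proof.** Write $G=\sum_{i,j}G_{ij}\otimes|i\rangle\langle j|$ in an eigenbasis of $\sigma$. Then $Z=\sum_i\sqrt{\sigma_i}\,G_{ii}$ and $F=\sum_{i,j}G_{ij}G_{ij}^\dagger$. By Cauchy–Schwarz,
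$$\|Z^\dagger x\|^2\le\sum_i\|G_{ii}^\dagger x\|^2\le\langle x|F|x\rangle .$$

If $(S,U)$ is feasible for (2), then $UG=SG$, and so
$$0\le\operatorname{Tr}\big[(\sigma^{1/2}-G)^\dagger U(\sigma^{1/2}-G)\big]\le1-\operatorname{Tr}S(Z+Z^\dagger-F).$$
Thus $\lambda_{\min}(Z+Z^\dagger-F)\le1/\widehat\Upsilon(K)$.

Conversely, let $(T,V)$ be feasible for (3). Put $t=\operatorname{Tr}T$ and $W=1\otimes T-V\ge0$. Since $QTQ\le QWQ$, Douglas' factorization lemma [13] gives a contraction $L$ with $QT^{1/2}=QW^{1/2}L$. Set
$$\sigma=T/t,\qquad G=(T^{1/2}-W^{1/2}L)/\sqrt t .$$
Then $QG=0$, and
$$G\sigma^{1/2}+\sigma^{1/2}G^\dagger-GG^\dagger=\frac{T-W^{1/2}LL^\dagger W^{1/2}}t\ge\frac Vt .$$
Tracing out $B$ gives $Z+Z^\dagger-F\ge1/t$.

Finally, $ZZ^\dagger\le F\le Z+Z^\dagger$ forces $\|F\|\le4$. The maximum is therefore attained, by compactness. ∎

### 3.2 Activation by an arbitrary quantum channel

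The next theorem bounds the gain from any helper channel. In particular it bounds the potential capacity in the sense of Winter and Yang [8].

**Theorem 3.** *Let $u=\widehat\Upsilon(K)$. For every channel $K'$,*
$$\widehat\Upsilon(K\otimes K')\le f(u)\,\widehat\Upsilon(K').$$
*Consequently $\widehat\Upsilon(K^{\otimes n})\le u\,f(u)^{n-1}$ for all $n\ge1$, and*
$$\Theta(K)\le\frac\kappa\pi(\ln\kappa+\pi).$$

**Proof.** The idea is to replace $Z$ by a positive operator, because positivity is preserved by tensor products.

An optimal test pair $(\sigma,G)$ for $K$ satisfies $ZZ^\dagger\le F\le Z+Z^\dagger-1/u$. By Lemma 4(b) below, there is $\mu>0$ such that $Y=(ZZ^\dagger)^{1/2}/\mu$ satisfies
$$F/\mu^2\le Y,\qquad Y\ge1/f(u).$$
Choose a unitary $O$ on $A$ with $ZO=(ZZ^\dagger)^{1/2}$. Then $(\sigma,GO/\mu)$ is a test pair with associated operators $Y$ and $F/\mu^2$.

Tensor this pair with an optimal test pair for $K'$, whose associated operators are $Z'$ and $F'$. The result is a test pair for $K\otimes K'$, and
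$$Y\otimes(Z'+Z'^\dagger)-\frac F{\mu^2}\otimes F'\ \ge\ Y\otimes(Z'+Z'^\dagger-F')\ \ge\ \frac1{f(u)\,\widehat\Upsilon(K')}.$$
Lemma 2 gives the first claim. The others follow by induction and (4). ∎

For $0<q<1$ and a contraction $L$, define
$$Z_L=1-qL,\qquad R_L=(Z_LZ_L^\dagger)^{1/2},\qquad H_L=q^2(1-LL^\dagger),$$
$$g(q,L)=\big\|R_L^{-1/2}H_LR_L^{-1/2}\big\|.$$
Thus $g(q,L)$ is the least $g$ with $H_L\le gR_L$. We have $1-q\le R_L\le1+q$ and
$$Z_L+Z_L^\dagger-R_L^2-H_L=1-q^2=1/u. \tag{7}$$

**Lemma 4.** *(a) For $0<q<1$, the supremum of $g(q,L)$ over finite-dimensional contractions is*
$$\gamma(q)=\frac1\pi\int_{1-q}^{1+q}\frac{\sqrt{\big((1+q)^2-r^2\big)\big(r^2-(1-q)^2\big)}}{r^2}\,dr .$$
*It is approached by the nilpotent shifts on $\mathbb C^m$ as $m\to\infty$. Moreover,*
$$\frac\kappa\pi(\ln\kappa-1)<\frac{\gamma(q)}{1-q}\le\frac\kappa\pi\ln\kappa . \tag{8}$$

*(b) Let $u\ge1$, and let $Z,F$ be matrices with $ZZ^\dagger\le F\le Z+Z^\dagger-1/u$. Then for some $\mu>0$, the matrix $Y=(ZZ^\dagger)^{1/2}/\mu$ satisfies $F/\mu^2\le Y$ and $Y\ge1/f(u)$.*

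**Proof.** (a) First let $L$ be the unilateral shift $e_i\mapsto e_{i+1}$ on $\ell^2$. Then $H_L=q^2|e_1\rangle\langle e_1|$. The matrix $R_L^2$ is tridiagonal, with diagonal $(1,1+q^2,1+q^2,\dots)$ and off-diagonal entries $-q$.

Its spectral measure at $e_1$ is the Marchenko–Pastur law, as the following standard calculation shows. Let $\varphi(z)=\langle e_1|(R_L^2-z)^{-1}|e_1\rangle$, and let $w(z)$ be the corresponding entry after the first row and column are deleted. Schur complements give
$$1/\varphi=1-z-q^2w,\qquad 1/w=1+q^2-z-q^2w.$$
Let $z$ tend from the upper half-plane to $x=1+q^2-2q\cos\theta$, where $0\le\theta\le\pi$. Then $w\to e^{i\theta}/q$ and $\varphi\to1/(qe^{-i\theta}-q^2)$. This limit is finite and has imaginary part $\sin\theta/(qx)$. By Stieltjes inversion the measure has density
$$\frac{\sqrt{\big((1+q)^2-x\big)\big(x-(1-q)^2\big)}}{2\pi q^2x}.$$
Substituting $x=r^2$ gives $g(q,L)=q^2\langle e_1|R_L^{-1}|e_1\rangle=\gamma(q)$.

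The nilpotent shift $L_m$ on $\mathbb C^m$ also has $H_{L_m}=q^2|e_1\rangle\langle e_1|$. Extended by zero, $L_m$ and $L_m^\dagger$ converge strongly to $L$ and $L^\dagger$. The spectra of all the $R_{L_m}^2$ lie in $[(1-q)^2,(1+q)^2]$, so $R_{L_m}^{-1}\to R_L^{-1}$ strongly. Hence $g(q,L_m)\to\gamma(q)$.

Now let $L$ be any contraction on a space $\mathcal H$. By the isometric dilation theorem [14, Ch. I], there is an isometry $\tilde L$ on a larger space with $\tilde L^\dagger|_{\mathcal H}=L^\dagger$. By the Wold decomposition, $\tilde L$ is a direct sum of a unitary and copies of the shift. On the unitary part $H_{\tilde L}$ vanishes, so $H_{\tilde L}\le\gamma(q)R_{\tilde L}$.

Let $\Pi$ be the projection onto $\mathcal H$. Then $\Pi H_{\tilde L}\Pi=H_L$ and
$$(\Pi R_{\tilde L}\Pi)^2\le\Pi R_{\tilde L}^2\Pi=R_L^2 .$$
Since the square root is operator monotone, $H_L\le\gamma(q)\,\Pi R_{\tilde L}\Pi\le\gamma(q)R_L$.

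To prove (8), put $a=1-q$ and $b=1+q$. The integrand equals
$$\frac br\sqrt{(1-r^2/b^2)(1-a^2/r^2)},$$
which lies between $\frac br(1-r^2/b^2-a^2/r^2)$ and $\frac br$. These bounds integrate to $b(\ln\kappa-1+\kappa^{-2})$ and $b\ln\kappa$.

(b) The hypothesis gives $(1-Z)(1-Z)^\dagger\le q^2$. If $u=1$, then $Z=F=1$ and $\mu=1$ works. Otherwise $Z=Z_L$ for a contraction $L$. By (7) and part (a),
$$F\le R_L^2+H_L\le\mu R_L,\qquad \mu:=1+q+\gamma(q).$$
Thus $F/\mu^2\le Y$. Also $Y\ge(1-q)/\mu\ge1/f(u)$ by (8). ∎

If some optimal test pair has a normal $Z$, then $F\le Z+Z^\dagger\le2(ZZ^\dagger)^{1/2}$. The proof of Theorem 3 then works with $\mu=2$ and gives $\Theta\le4\widehat\Upsilon$. A gap of more than two bits therefore requires every optimal $Z$ to be non-normal.

## 4 Activated capacity of channels built from completely positive maps

Let $X$ be a Hilbert space of dimension $D$, and let $\mathcal T(\xi)=(\operatorname{Tr}\xi)1_X$.

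**Definition 5.** For a map $\Lambda\succeq\mathrm{id}$ on the operators of $X$, define $\upsilon(\Lambda)$ by
$$\frac1{\upsilon(\Lambda)}=\max_Z\lambda_{\min}\big(Z+Z^\dagger-\Lambda(ZZ^\dagger)\big).$$

Small positive scalars $Z$ give a positive value, and a nonnegative value forces $\|1-Z\|\le1$. So the maximum exists and is positive. Writing $\Lambda^*$ for the adjoint map, we also have
$$\frac1{\upsilon(\Lambda)}=\inf_{\rho>0,\ \operatorname{Tr}\rho=1}\operatorname{Tr}\big[\rho^2\Lambda^*(\rho)^{-1}\big]. \tag{9}$$
Indeed, $\operatorname{Tr}\rho(Z+Z^\dagger)-\operatorname{Tr}Z^\dagger\Lambda^*(\rho)Z$ is linear in the state $\rho$ and concave in $Z$, so the minimax theorem [15] applies. For $\rho>0$ the maximum over $Z$ is attained at $Z=\Lambda^*(\rho)^{-1}\rho$. The supremum over $Z$ is a bounded convex function of $\rho$, so restricting to $\rho>0$ does not change its infimum.

**Theorem 6.** *Suppose that $\Lambda\succeq\mathrm{id}$ and $\epsilon\mathcal T\preceq\Lambda\preceq\beta\mathcal T$, where $0<\epsilon\le\frac12$ and $\beta\ge1$. Let $N=\lceil(D+1)\beta^2/\epsilon\rceil$. Then there is a channel $K$, with input and output dimensions at most $3ND^2$, such that*
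$$\widehat\Upsilon(K^{\otimes n})=\upsilon(\Lambda^{\otimes n})\qquad\text{for all }n\ge1 .$$

**Proof.** We glue many copies of one channel along a single output vector $|0\rangle$. The constraint $\operatorname{Tr}_AU\le1$ will then matter only on $|0\rangle^{\otimes n}$.

*The channel.* Write $\Lambda(\xi)=\sum_{j=0}^rE_j\xi E_j^\dagger$ with $E_0=1$ and $r\le D^2$. Let $X'$ be a copy of $X$, and put
$$B_1=\operatorname{span}\{|1\rangle,\dots,|r\rangle\}\oplus X',\qquad B_0=\mathbb C|0\rangle\oplus B_1,$$
$$\mathbf V=\sum_{j=0}^rE_j\otimes|j\rangle:\ X\to X\otimes B_0 .$$
Let $t=1/(2\|\Lambda(1)\|)$ and $\omega=1-t\Lambda(1)$, so that $\frac12\le\omega\le1$. Choose $|e\rangle\in X\otimes X'$ with $\operatorname{Tr}_{X'}|e\rangle\langle e|=\omega$. Then
$$J_0=t\,\mathbf V\mathbf V^\dagger+|e\rangle\langle e|$$
satisfies $\operatorname{Tr}_{B_0}J_0=1$. Its support is the range of the injective map
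$$\mathbf W:X\oplus\mathbb C\to X\otimes B_0,\qquad \mathbf W(x,c)=\mathbf Vx+c|e\rangle .$$

Set $A=\mathbb C^{2N}\otimes X$ and $B=\mathbb C|0\rangle\oplus(B_1\otimes\mathbb C^N)$. For each label $a=(i,\pm)$ with $1\le i\le N$, let $\iota_a:B_0\to B$ be the isometry that fixes $|0\rangle$ and sends $y\in B_1$ to $\pm y\otimes|i\rangle$. Our channel has Choi matrix
$$J=\sum_a|a\rangle\langle a|\otimes\iota_aJ_0\iota_a^\dagger .$$
For a string $\mathbf a$ of $n$ labels, write $\iota_{\mathbf a}$ for the tensor product of the isometries.

*Converse.* Given an operator $Z$ on $X^{\otimes n}$, take
$$\sigma=|0\rangle\langle0|^{\otimes n},\qquad G=\sum_{\mathbf a}|\mathbf a\rangle\langle\mathbf a|\otimes\iota_{\mathbf a}\mathbf V^{\otimes n}\big(Z\otimes\langle0|^{\otimes n}\big).$$
This is a test pair for $K^{\otimes n}$ with associated operators $1\otimes Z$ and $1\otimes\Lambda^{\otimes n}(ZZ^\dagger)$. Lemma 2 gives $\widehat\Upsilon(K^{\otimes n})\le\upsilon(\Lambda^{\otimes n})$.

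*Achievability.* Define completely positive maps
$$\mathcal W(\xi)=\mathbf W^\dagger(\xi\otimes1)\mathbf W=\Lambda^*(\xi)\oplus\operatorname{Tr}(\omega\xi),$$
$$\mathcal W_0(\xi)=\mathbf W^\dagger(\xi\otimes|0\rangle\langle0|)\mathbf W=\xi\oplus0 .$$
With $\mathcal T'(\xi)=(\operatorname{Tr}\xi)1_{X\oplus\mathbb C}$, the hypotheses give
$$\epsilon\mathcal T'\preceq\mathcal W\preceq\beta\mathcal T'. \tag{10}$$

Fix a state $\rho>0$ on $X^{\otimes n}$ and put
$$U_0=\rho\,\mathbf W^{\otimes n}\,\big[\mathcal W^{\otimes n}(\rho)\big]^{-1}\,(\mathbf W^{\otimes n})^\dagger\rho .$$
Then $\rho^{-1/2}U_0\rho^{-1/2}$ is the projection onto the range of $\rho^{1/2}\mathbf W^{\otimes n}$. Hence
$$0\le U_0\le\rho\otimes1,\qquad(\rho\otimes1-U_0)\mathbf W^{\otimes n}=0. \tag{11}$$

Let $\Omega=\operatorname{Tr}_{X^{\otimes n}}U_0$. For $I\subseteq\{1,\dots,n\}$, define
$$p_I=\operatorname{Tr}\Big[\Omega\,\big(1^{\otimes I}\otimes|0\rangle\langle0|^{\otimes I^c}\big)\Big]=\operatorname{Tr}\Big[(\mathcal W^{\otimes I}\otimes\mathcal W_0^{\otimes I^c})(\rho^2)\,\big[\mathcal W^{\otimes n}(\rho)\big]^{-1}\Big].$$
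Since the outputs of $\mathcal W$ are block diagonal,
$$p_\varnothing=\operatorname{Tr}\Big[\rho^2\big[(\Lambda^*)^{\otimes n}(\rho)\big]^{-1}\Big].$$

We claim that
$$p_I\le N^{|I|}p_\varnothing. \tag{12}$$
Let $k=|I|$, $\tau=\mathcal W^{\otimes I^c}(\operatorname{Tr}_I\rho)$ and $s=\operatorname{Tr}\big[\mathcal W_0^{\otimes I^c}(\operatorname{Tr}_I(\rho^2))\,\tau^{-1}\big]$. Applying (10) at the positions in $I$ gives
$$\epsilon^k\,1\otimes\tau\le\mathcal W^{\otimes n}(\rho)\le\beta^k\,1\otimes\tau,$$
$$(\mathcal W^{\otimes I}\otimes\mathcal W_0^{\otimes I^c})(\rho^2)\le\beta^k\,1\otimes\mathcal W_0^{\otimes I^c}(\operatorname{Tr}_I(\rho^2)).$$
Therefore $p_I\le((D+1)\beta/\epsilon)^ks$. Since $\mathcal W_0$ preserves the trace, we also get $p_\varnothing\ge\beta^{-k}s$. This proves (12).

Now choose
$$S=\frac{1\otimes\rho}{(2N)^np_\varnothing},\qquad U=\frac1{(2N)^np_\varnothing}\sum_{\mathbf a}|\mathbf a\rangle\langle\mathbf a|\otimes\iota_{\mathbf a}U_0\iota_{\mathbf a}^\dagger .$$
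By (11), the first and third constraints of (2) hold for $K^{\otimes n}$.

For the second constraint, let $\Omega_I$ be the compression of $\Omega$ to $B_1^{\otimes I}\otimes|0\rangle^{\otimes I^c}$. Averaging over the signs removes the blocks between different sets $I$. Averaging over the indices then gives
$$\operatorname{Tr}_{A^{\otimes n}}U=\frac1{p_\varnothing}\bigoplus_I\Omega_I\otimes(1_N/N)^{\otimes I}.$$
This is at most $1$, by (12) and $\|\Omega_I\|\le\operatorname{Tr}\Omega_I\le p_I$.

Hence $\widehat\Upsilon(K^{\otimes n})\ge\operatorname{Tr}S=1/p_\varnothing$. Optimizing over $\rho$ and applying (9) to $\Lambda^{\otimes n}$ completes the proof. ∎

## 5 Separations in the asymptotic regime

### 5.1 Lower bound on the gap

We can now prove the main result.

**Theorem 7.** *For every $u>1$ there is a finite-dimensional channel $K_u$ with*
$$\widehat\Upsilon(K_u)\le u,\qquad\Theta(K_u)\ge\frac\kappa\pi(\ln\kappa-1).$$
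*Therefore*
$$\frac\kappa\pi(\ln\kappa-1)\ \le\ \sup\{\Theta(K):\widehat\Upsilon(K)\le u\}\ \le\ \frac\kappa\pi(\ln\kappa+\pi), \tag{13}$$
*and, as $M\to\infty$,*
$$\sup\{C_{0,\rm NS}(K):\mathcal M^a_{0,\rm NS}(K)\le M\}=M+\log M+\log\frac{4\ln2}\pi+O(1/M).$$

**Proof.** The left inequality in (8) is strict, and $\gamma$ is continuous. By Lemma 4(a) we can therefore choose $u'\in(1,u)$ and a nilpotent shift $L$ such that, with $q'=\sqrt{1-1/u'}$,
$$\frac{g(q',L)}{1-q'}>\frac\kappa\pi(\ln\kappa-1).$$
Apply Proposition 8 below to $u'$ and $L$, with $\delta=1-u'/u$ and $h$ sufficiently large. This gives $K_u$.

The upper bound in (13) follows from Theorem 3, since $f$ is increasing. By (6), both sides of (13) equal $\frac4\pi u\ln u+O(u)$. Set $u=2^M$ and take logarithms. ∎

The construction stacks $h$ copies of the matrices from Lemma 4. The $k$-th copy contributes a fraction $2^{-k}$ of $\log g$ to the capacity.

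**Proposition 8.** *Let $u>1$, let $L$ be a contraction on $\mathbb C^m$ with $g=g(q,L)>0$, let $h\ge1$ be an integer, and let $0<\delta<1$. Then there is a channel $K$ with*
$$\widehat\Upsilon(K)\le\frac u{1-\delta},\qquad\Theta(K)\ge\Big(\frac g{1-q}\Big)^{1-2^{-h}}.$$
*Its input and output dimensions are at most $10^3D^6u^5/\delta$, where $D=1+m+\dots+m^h$.*

**Proof.** Let $X=\bigoplus_{k=0}^hX_k$ with $X_k=(\mathbb C^m)^{\otimes k}$. On $X_0=\mathbb C$ put $Z_0=R_0=1-q$. On $X_k=X_{k-1}\otimes\mathbb C^m$, for $k\ge1$, put
$$Z_k=1\otimes Z_L,\qquad R_k=1\otimes R_L .$$
Write $\xi_k$ for the compression of an operator $\xi$ to $X_k$. Define
$$\Phi(\xi)=0\oplus\bigoplus_{k=1}^h\big(R_{k-1}^{-1}\xi_{k-1}R_{k-1}^{-1}\big)\otimes H_L,$$
$$\Lambda=\mathrm{id}+\Phi+\epsilon\mathcal T,\qquad\epsilon=\frac\delta{4Du}.$$

The map $\Phi$ is completely positive, and $\Phi(1)\le(1-q)^{-2}\le4u^2$. So the Choi matrix of $\Lambda$ has trace $\operatorname{Tr}\Lambda(1)\le6Du^2$. The Choi matrix of $\mathcal T$ is the identity, and hence $\Lambda\preceq6Du^2\,\mathcal T$.

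Let $K$ be the channel given by Theorem 6 with $\beta=6Du^2$. Then $N\le289D^4u^5/\delta$, which gives the dimension bound.

*One use.* Take $Z=\bigoplus_kZ_k$. On $X_k$ with $k\ge1$, the operator $\Phi(ZZ^\dagger)$ equals $1\otimes H_L$. By (7), together with $2Z_0-Z_0^2=1/u$,
$$Z+Z^\dagger-ZZ^\dagger-\Phi(ZZ^\dagger)=1/u .$$
Also $\epsilon\operatorname{Tr}ZZ^\dagger\le4D\epsilon=\delta/u$. Hence $\widehat\Upsilon(K)=\upsilon(\Lambda)\le u/(1-\delta)$.

*Many uses.* Let $u_n=\widehat\Upsilon(K^{\otimes n})=\upsilon(\Lambda^{\otimes n})$, and now let $Z$ be optimal in Definition 5 for $\Lambda^{\otimes n}$. Apply Lemma 4(b), with $u_n$ in place of $u$, to $Z$ and $F=\Lambda^{\otimes n}(ZZ^\dagger)$. We obtain an operator $Y$ on $X^{\otimes n}$ with
$$Y\ge1/f(u_n),\qquad Y\ge\Lambda^{\otimes n}(Y^2)\ge Y^2+\Phi^{\otimes n}(Y^2).$$
In particular $Y\le1$.

Let $Y_k$ be the compression of $Y$ to $X_k^{\otimes n}$. Put $\mathbf R_k=R_k^{\otimes n}$ and $y_k=\|\mathbf R_k^{-1}Y_k\|$. The compression of $Y^2$ to $X_k^{\otimes n}$ is at least $Y_k^2$. So, for $k<h$,
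$$Y_{k+1}\ge\big(\mathbf R_k^{-1}Y_k^2\mathbf R_k^{-1}\big)\otimes H_L^{\otimes n}. \tag{14}$$
On the other hand, $Y_{k+1}^2\le y_{k+1}^2\mathbf R_{k+1}^2$. Taking square roots gives
$$Y_{k+1}\le y_{k+1}\,1\otimes R_L^{\otimes n}. \tag{15}$$

Combine (14) and (15), conjugate by $1\otimes(R_L^{-1/2})^{\otimes n}$, and take norms. The result is $y_{k+1}\ge g^ny_k^2$. By induction,
$$g^ny_h\ge(g^ny_0)^{2^h}.$$

Put $\lambda=g/(1-q)$. From $Y\le1$ and $R_h\ge1-q$ we get $g^ny_h\le\lambda^n$. From $Y\ge1/f(u_n)$ we get $g^ny_0\ge\lambda^n/f(u_n)$. Therefore
$$f(u_n)\ge\lambda^{n(1-2^{-h})}.$$
By (5) and (6), $f(u_n)/u_n=O(n)$ for this fixed channel. Taking $n$-th roots and using (4) gives $\Theta(K)\ge\lambda^{1-2^{-h}}$. ∎

**Example.** Take $u=2^{10}$, so that $\kappa\approx4094$. A cq channel with one-shot activated capacity at most ten bits has asymptotic capacity at most ten bits. By (13), the supremum for general channels lies between $13.2$ and $13.9$ bits.

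### 5.2 Block length and dimension

Using any fixed number of copies does not make the gap bounded.

**Proposition 9.** *Let $K_u$ be the channels of Theorem 7. For each fixed $n\ge1$, as $u\to\infty$,*
$$\frac{\Theta(K_u)^n}{\widehat\Upsilon(K_u^{\otimes n})}\ge\Big(\frac4\pi-o(1)\Big)\ln u,\qquad\frac{\widehat\Upsilon(K_u\otimes K_u)}{\widehat\Upsilon(K_u)^2}\ge\Big(\frac2\pi-o(1)\Big)\ln u .$$
*Thus $C_{0,\rm NS}(K)-\frac1n\mathcal M^a_{0,\rm NS}(K^{\otimes n})$ is unbounded over channels for every $n$. So is $\mathcal M^a_{0,\rm NS}(K\otimes K)-2\mathcal M^a_{0,\rm NS}(K)$.*

**Proof.** By Theorems 3 and 7, $\Theta(K_u)\sim f(u)\sim\frac4\pi u\ln u$. The first claim follows from $\widehat\Upsilon(K_u^{\otimes n})\le uf(u)^{n-1}$.

For the second, let $u_2=\widehat\Upsilon(K_u\otimes K_u)$, so that $u_2\le uf(u)$. Apply Theorem 3 and (6) to $K_u\otimes K_u$:
$$\Theta(K_u)^2\le f(u_2)\le\Big(\frac8\pi+o(1)\Big)u_2\ln u .$$
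Hence $u_2\ge(\frac2\pi-o(1))u^2\ln u$. ∎

To find the dependence on dimension, we replace the shift by a matrix of size $O(\log u)$.

**Theorem 10.** *As $d\to\infty$, the supremum of $C_{0,\rm NS}(K)-\mathcal M^a_{0,\rm NS}(K)$ over channels with input and output dimensions at most $d$ is $\log\log d+O(1)$.*

**Proof.** Theorem 3, (5) and (6) give $\Theta/\widehat\Upsilon\le4+\frac4\pi\ln(4d^2)$. This is the upper bound.

For the lower bound, fix $m\ge2$ and put $u=4^{m+2}$. Let $v_i=2^{-i-1}$ for $1\le i\le m$, and let $\Delta=\operatorname{diag}(v_i^2)$. Define $Z_{ij}=v_iv_j$ for $j\ge i$, and $Z_{ij}=0$ otherwise. Then
$$Z+Z^\dagger=|v\rangle\langle v|+\Delta .$$
The matrix $\Delta^{-1}Z$ is upper triangular with entries $2^{i-j}$, so its norm is at most $2$. Hence $ZZ^\dagger\le4\Delta^2\le\Delta/4$. Since $\Delta\ge4/u$,
$$q^2-(1-Z)(1-Z)^\dagger=Z+Z^\dagger-ZZ^\dagger-1/u\ \ge\ |v\rangle\langle v| .$$
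So $Z=Z_L$ for a contraction $L$ with $H_L\ge|v\rangle\langle v|$ and $R_L\le2\Delta$. It follows that
$$g(q,L)\ge\langle v|R_L^{-1}|v\rangle\ge\tfrac12\langle v|\Delta^{-1}|v\rangle=m/2 .$$

Apply Proposition 8 with $\delta=\frac12$ and $h=\lceil\log m\rceil$. We have $(um/2)^{1/m}=4(8m)^{1/m}\le16$, so the channel satisfies
$$\widehat\Upsilon(K)\le2u,\qquad\Theta(K)\ge(um/2)^{1-1/m}\ge um/32 .$$
Its gap is at least $\log m-6$. Its dimensions are $2^{O(m)}$, because $D=2^{O(\log^2m)}$. Choosing $m$ proportional to $\log d$ finishes the proof. ∎

### 5.3 Distance from the semidefinite packing number

We turn to the second equality in (1). The packing number and its dual are [3, 16]
$$\mathsf A(K)=\max\{\operatorname{Tr}S:S\ge0,\ \operatorname{Tr}_AP(S\otimes1)\le1\}=\min\{\operatorname{Tr}T:T\ge0,\ \operatorname{Tr}_BP(1\otimes T)\ge1\}.$$
Tensor products of feasible points are feasible in both programs, so $\mathsf A$ is multiplicative.

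By [3, 4], $C_{0,\rm NS}=0$ exactly when $\mathsf A=1$. This equivalence has no quantitative version that is independent of dimension.

**Proposition 11.** *Every channel satisfies $\Theta(K)\le\sqrt{d_A}\,\mathsf A(K)$. For every $d_A\ge2$ and $0<t\le1$, there is a channel of input dimension $d_A$ with*
$$\mathsf A(K)\le1+t^2,\qquad\widehat\Upsilon(K)\ge\frac{1+t\sqrt{d_A-1}}2 .$$
*In particular, the supremum of $C_{0,\rm NS}-\log\mathsf A$ in input dimension $d_A$ lies between $\frac12\log d_A-2$ and $\frac12\log d_A$. There is also a sequence of channels with $\mathsf A\to1$ and $\mathcal M^a_{0,\rm NS}\to\infty$.*

**Proof.** Let $(S,U)$ be optimal in (2). Then $SPS=UPU\le U^2\le\|S\|U$. Tracing out $A$ shows that $S^2/\|S\|$ is feasible for $\mathsf A(K)$. Hence
$$\mathsf A(K)\ge\frac{\operatorname{Tr}S^2}{\|S\|}\ge\sqrt{\operatorname{Tr}S^2}\ge\frac{\widehat\Upsilon(K)}{\sqrt{d_A}} .$$
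Applying this to $K^{\otimes n}$ and using (4) proves the first claim.

For the example, let $N=d_A-1$. Give $A$ the orthonormal basis $|0\rangle,|x\rangle$, and give $B$ the orthonormal basis $|0\rangle,|x\rangle,|x'\rangle$, where $1\le x\le N$. Put $|w_x\rangle=|x,0\rangle+t|0,x\rangle$. For small $\eta>0$,
$$J=(1-Nt^2\eta)|0,0\rangle\langle0,0|+\eta\sum_x|w_x\rangle\langle w_x|+(1-\eta)\sum_x|x,x'\rangle\langle x,x'|$$
is a Choi matrix. Its $2N+1$ defining vectors have disjoint supports in the product basis. Thus $\langle0|_BP|0\rangle_B\ge1/(1+t^2)$, and the choice $T=(1+t^2)|0\rangle\langle0|$ shows that $\mathsf A(K)\le1+t^2$.

Take $S=\operatorname{diag}(\frac12,s,\dots,s)$ with $s=t/(2\sqrt N)$, and
$$U=\sum_w\frac{S|w\rangle\langle w|S}{\langle w|S|w\rangle},$$
where $w$ runs over the $2N+1$ defining vectors. The vectors $S^{1/2}w$ are orthogonal, so $0\le U\le S\otimes1$ and $UP=SP$.

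The operator $\operatorname{Tr}_AU$ is diagonal. Its entries at $0$, $x$ and $x'$ are, respectively,
$$\frac12+\frac{Ns^2}{s+t^2/2}\le1,\qquad\frac{t^2/4}{s+t^2/2}\le\frac12,\qquad s\le\frac12 .$$
So $(S,U)$ is feasible, with $\operatorname{Tr}S=(1+t\sqrt N)/2$. The last two claims follow by taking $t=1$ and $t=N^{-1/4}$. ∎

## 6 Discussions

The theorem of Duan and Wang that one borrowed bit fully activates a cq channel extends to all quantum channels only with a logarithmic loss. We have found the worst case of that loss up to a vanishing error.

Two questions remain open. First, the bounds in (13) differ by $O(u)$, and we do not know the exact extremal function. Second, for a fixed channel Theorem 3 gives
$$nC_{0,\rm NS}(K)-\mathcal M^a_{0,\rm NS}(K^{\otimes n})\le\log n+O(1).$$
Our lower bounds use a family of channels of growing dimension, so they do not show that this deficit is unbounded in $n$ for any single channel.
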